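\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{fact}[lemma]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\zo}{\{0,1\}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\error}{\mathrm{error}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\trunc}{\mathrm{trunc}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\E}{\mathbb{E}}

\title{Learning stochastic and oblique decision trees with queries}
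\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a polynomial-time query algorithm for learning stochastic decision trees with
adversarial label noise, under any product distribution. The trees may branch on
arbitrary halfspaces. If the target has $s$ leaves and at most $d$ halfspace nodes on
each path, and an $\eta$ fraction of its labels is corrupted, the algorithm runs in time
$\poly(n,s,2^d,1/\eps)$ and comes within $2\eta+\eps$ of the Bayes error. The constant
$2$ is optimal. The same method agnostically learns these trees, read-once branching
programs, and every other class with low communication complexity between prefixes and
suffixes of the input. To our knowledge, no $\poly(n,1/\eps)$-time agnostic query learner
was known even for one halfspace, under either the uniform or the Gaussian distribution.

For stochastic trees that branch on single variables, we give a second polynomial-time
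query algorithm. It approaches the Bayes error under \emph{every} distribution, even if
repeating a query always returns the same label.
\end{abstract}

\section{Introduction}

A stochastic decision tree may toss coins on its way from the root to a leaf, so that it
assigns each input a distribution over labels. Blanc, Lange, and Tan~\cite{BLT21} showed
how to learn such trees from uniform random examples, with optimal tolerance to
adversarial noise, in time $n^{O(\log(s/\eps)/\eps^2)}$. Polynomial time is not expected
from examples alone, even for deterministic trees~\cite{BFJ94,Var26}.

Membership queries change this. With them, deterministic trees can be learned in
polynomial time under the uniform distribution with adversarial label
noise~\cite{KM93,GKK08}, and under every distribution without noise~\cite{Bsh95}. Both
results rest on special structure. The first needs a sparse Fourier spectrum, which is
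lost once a single node branches on a halfspace. Trees with such nodes are called
\emph{oblique}. The second needs exact answers, which a stochastic tree does not give.
This leaves two questions:
\begin{itemize}
\item[$\circ$] Can one learn \emph{oblique} trees, or even one halfspace, in polynomial
time with optimal tolerance to adversarial noise?
\item[$\circ$] Can one learn stochastic trees in polynomial time under \emph{every}
distribution?
\end{itemize}
We answer both affirmatively for learners with queries.

\subsection{Our results}

Inputs lie in $\Sigma^n$ for an alphabet $\Sigma$ of size $q$, and labels are $\pm1$. A
tree has three kinds of internal node, each with two children. A \emph{stochastic} node
tosses a coin of arbitrary bias. An \emph{axis} node tests whether $x_i\in S$ for some
$S\subseteq\Sigma$. A \emph{halfspace} node tests whether $\sum_i w_i(x_i)\ge\theta$, for
arbitrary $w_i:\Sigma\to\R$. An \emph{$(s,d)$-tree} has at most $s$ leaves and at most
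$d$ halfspace nodes on each root-to-leaf path. The trees of~\cite{BLT21} are the
$(s,0)$-trees over $\zo^n$.

Our first result makes no assumption about the labels.

\begin{theorem}[Our main result: agnostically learning oblique trees]\label{thm:agnostic}
Let $\cD$ be a product distribution on $\Sigma^n$ and let $\by:\Sigma^n\to\{\pm1\}$ be
any stochastic function. Given $s,d,\eps$, samples from $\cD$, and queries to $\by$, one
can find in time $\poly(n,q,s,2^d,1/\eps)$ a hypothesis $h$ such that, with high
probability,
\[
\Pr_{x\sim\cD}[h(x)\ne\by(x)]\le\Pr_{x\sim\cD}[\bT(x)\ne\by(x)]+\eps
\quad\text{for every $(s,d)$-tree $\bT$.}
\]
The same holds under the standard Gaussian distribution on $\R^n$, with tests
$x_i\ge\theta$ and $w\cdot x\ge\theta$, in time $\poly(n,s,2^d,1/\eps)$.
\end{theorem}

In particular, halfspaces are agnostically learnable with queries in time
$\poly(n,1/\eps)$. So are arbitrary functions of $O(\log n)$ halfspaces, and oblique
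trees of depth $O(\log n)$.

The proof uses only one property of trees: they are close to low-rank matrices whenever
the input is cut into a prefix and a suffix. Proposition~\ref{prop:regularity} is the
general statement. It also gives a $\poly(n,w,1/\eps)$-time agnostic learner for
width-$w$ read-once branching programs with a known variable order.

When the target is stochastic, the benchmark is its Bayes optimal classifier. This
classifier need not be a small tree, but we can compete with it in the same running time.

\begin{definition}[$\eta$-corruption]
A stochastic function $\by$ is an \emph{$\eta$-corruption} of $\bT$ if the total
variation distance between $\by(x)$ and $\bT(x)$, averaged over $x\sim\cD$, is at most
$\eta$.
\end{definition}

\begin{theorem}[Learning stochastic trees with adversarial noise]\label{thm:stochastic}
Let $\cD$ be a product distribution on $\Sigma^n$ and let $\bT$ be an $(s,d)$-tree with
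Bayes error $\opt$. Given samples from $\cD$ and queries to an $\eta$-corruption of
$\bT$, one can find in time $\poly(n,q,s,2^d,1/\eps)$ a stochastic hypothesis $\bh$ that
with high probability satisfies
$\Pr_{x\sim\cD}[\bh(x)\ne\bT(x)]\le\opt+2\eta+\eps$.
\end{theorem}

The constant $2$ cannot be lowered (Remark~\ref{rem:optimal}).

For $d=0$ we can drop the assumption on $\cD$. We do so even for \emph{persistent}
queries~\cite{GKS93}. Here one label is drawn for each point, independently and in
advance, and every query to that point returns it. Repeating a query is then useless.

\begin{theorem}[Learning stochastic trees under every distribution]\label{thm:free}
Let $\cD$ be any distribution on $\zo^n$ and let $\bT$ be an $(s,0)$-tree with Bayes
error $\opt$. Given independent examples $(x,\bT(x))$ with $x\sim\cD$ and persistent
queries to $\bT$, one can find in time $\poly(n,s,1/\eps)$ a hypothesis that with high
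probability has error at most $\opt+\eps$.
\end{theorem}

Under arbitrary distributions, queries do not help against fully adversarial
noise~\cite{Fel09}. For deterministic targets, however, we can let an adversary control
a random $49\%$ of the cube. This includes persistent Massart noise.

\begin{theorem}[An adversary on a random set]\label{thm:massart}
Let $\cD$ be any distribution on $\zo^n$ and let $T$ be a deterministic $(s,0)$-tree.
Mark each point independently with probability $(1-\gamma)/2$. An adversary who sees the
marks fixes any $Y:\zo^n\to\{\pm1\}$ that equals $T$ on the unmarked points. Given
samples from $\cD$ and queries to $Y$, one can find in time $\poly(n,s,1/\gamma,1/\eps)$
a hypothesis $h$ that with high probability satisfies
$\Pr_{\cD}[h\ne Y]\le\Pr_{\cD}[T\ne Y]+\eps$.
\end{theorem}

Theorems~\ref{thm:free} and~\ref{thm:massart} also hold for $s$-state probabilistic and
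deterministic automata, respectively, on strings of length $n$.

\subsubsection{Summary and comparison with earlier algorithms}

Table~\ref{table} lists the closest results that we know of. For $d=0$ and the uniform
distribution on $\zo^n$, Theorem~\ref{thm:agnostic} is due to Gopalan, Kalai, and
Klivans~\cite{GKK08}. A single halfspace can be agnostically learned from uniform or
Gaussian examples in time $n^{\poly(1/\eps)}$~\cite{KKMS08}, and in the Gaussian case
statistical query algorithms need time $n^{\Omega(1/\eps^2)}$~\cite{DKPZ21}. With
membership queries, Diakonikolas, Kane, Kontonis, Tzamos, and Zarifis~\cite{DKKTZ24}
reduced the Gaussian running time to $\poly(n)\,2^{\poly(1/\eps)}$.

Gopalan, Klivans, and Meka~\cite{GKM12} learn functions of $k$ halfspaces by treating
them as branching programs. Their algorithm is for the noiseless setting and takes time
$(nk/\eps)^{O(k)}$. Ours is agnostic and takes time $2^{O(k)}\poly(n,1/\eps)$. The recent
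paper~\cite{DNF26} studies agnostic query learning of DNF formulas, a class incomparable
with ours.

The distribution-free algorithms of~\cite{Ang87,Bsh95,BBB00} use exact answers.
Persistent random noise was handled under the uniform distribution, for automata by Ron
and Rubinfeld~\cite{RR95} and for DNF formulas by Jackson, Shamir, and
Shwartzman~\cite{JSS99}.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|l|l|}
\hline
Reference & Target & Distribution & Noise & Running time\\ \hline\hline
\cite{BLT21} & stochastic, $d=0$ & uniform & adversarial & $n^{O(\log(s/\eps)/\eps^2)}$\\
\cite{GKK08} & trees, $d=0$ & uniform & adversarial & $\poly(n,s,1/\eps)$\\
\cite{GKM12} & $k$ halfspaces & product & none & $(nk/\eps)^{O(k)}$\\
\cite{DKKTZ24} & one halfspace & Gaussian & adversarial & $\poly(n)\,2^{\poly(1/\eps)}$\\
\textbf{Thms.~\ref{thm:agnostic},~\ref{thm:stochastic}} & stochastic, any $d$ & product
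 & adversarial & $\poly(n,s,2^d,1/\eps)$\\ \hline
\cite{Bsh95} & trees, $d=0$ & any & none & $\poly(n,s,1/\eps)$\\
\cite{RR95} & automata & uniform & persistent & $\poly(n,s,1/\eps)$\\
\textbf{Thm.~\ref{thm:free}} & stochastic, $d=0$ & any & persistent
 & $\poly(n,s,1/\eps)$\\ \hline
\end{tabular}
\caption{Every algorithm except the first uses queries. The first also tolerates
corruption of the inputs in its examples.}\label{table}
\end{table}

Unlike the hypotheses of~\cite{BLT21}, ours are not trees. We make no progress on proper
learning, whose strict distribution-free version is NP-hard even with
queries~\cite{KST23}. Our polynomials have large degree, and we have not optimized them.

\subsection{Our techniques}

Theorems~\ref{thm:agnostic} and~\ref{thm:stochastic} have two ingredients.
\begin{itemize}
\item[$\circ$] \emph{A structural lemma.} View a tree as a matrix indexed by a prefix
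and a suffix of the input. Under a product distribution, this matrix is $\delta$-close
to one of rank $\poly(s,2^d,1/\delta)$. As in Nisan's work on threshold
gates~\cite{Nis93}, the reason is that two parties can compare numbers with little
communication.
\item[$\circ$] \emph{A spectral search.} The algorithms of Goldreich and
Levin~\cite{GL89} and Kushilevitz and Mansour~\cite{KM93} pass through the coordinates
while keeping a short list of parities of the prefix. We keep a low-dimensional
\emph{space} of functions of the prefix, and let the labels determine it. At each step
we discard the directions with small singular value. The discarded part may carry almost
all of the norm of the labels. However, it has small operator norm, so it is nearly
orthogonal to every low-rank matrix.
\end{itemize}
Truncating singular values from left to right is the tensor-train
SVD~\cite{Ose11}. Its closest use in learning is the improper agnostic learner for
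matrix product states of Bakshi et al.~\cite{BBK25}, which acts on copies of a quantum
state. We carry out the sweep with classical queries, using a matrix-valued form of the
estimator of~\cite{KM93}. The resulting weak learner is then boosted in a standard
way~\cite{TTV09,KK09,Fel10}.

For Theorems~\ref{thm:free} and~\ref{thm:massart}, we query \emph{crossovers}, which
join a prefix of one sample to a suffix of another. A linear program turns approximate
values at these points into predictions. Controlling the accumulation of error with
spanners and convex programs is an idea of Liu and Moitra~\cite{LM25} and of Golowich,
Liu, and Shetty~\cite{GLS25}, who learn low-rank sequence distributions. To remove
persistent noise, we place the point of interest on the \emph{diagonal} of a noisy
low-rank matrix, where the total error is bounded by a trace norm.

\subsection{Preliminaries}

Expectations over $x$, inner products $\ip fg=\E[f(x)g(x)]$, and norms $\|f\|$ are taken
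with respect to $\cD$. We set $\sign(0)=1$, and $\trunc(a)$ is the point of $[-1,1]$
nearest to $a$. Logarithms are base $2$. ``With high probability'' means with probability
at least $0.9$.

A stochastic function $\by$ has \emph{mean function} $\mu_\by(x)=\E[\by(x)]\in[-1,1]$.
Outside Section~\ref{sec:free}, each query receives an independent draw; a fixed table of
labels is a special case. We have
\[
\error_\by(\bh):=\Pr[\bh(x)\ne\by(x)]=\tfrac12\big(1-\ip{\mu_\bh}{\mu_\by}\big),
\qquad \opt_\by=\tfrac12\big(1-\E|\mu_\by|\big).
\]
An $\eta$-corruption $\by$ of $\bT$ satisfies $\E|\mu_\by-\mu_\bT|\le2\eta$.

\begin{fact}\label{fact:sign}
For all $a,b\in\R$ we have $a\cdot\sign(b)\ge|a|-2|a-b|$. Hence
$\error_\by(\sign(h))\le\opt_\by+\E|\mu_\by-h|$ for every real function $h$.
\end{fact}
\begin{proof}
Either $a\cdot\sign(b)=|a|$, or $|a-b|\ge|a|$.
\end{proof}

For matrices, $\|\cdot\|_\op$, $\|\cdot\|_F$ and $\|\cdot\|_*$ denote the operator,
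Frobenius and trace norms. We describe the algorithms in exact real arithmetic, with
eigendecomposition and convex programming as primitives. The analyses tolerate
inverse-polynomial error, so polynomially many bits of precision suffice.

\section{Approximating stochastic trees with low-rank matrices}

For $t\in[n]$, the \emph{cut at $t$} writes $x=pu$ with $p\in\Sigma^t$ and
$u\in\Sigma^{n-t}$. The \emph{rank of $g$ at $t$} is the rank of the matrix
$(g(pu))_{p,u}$.

\begin{definition}[Separable functions]
A function $g:\Sigma^n\to\R$ is \emph{$(r,\delta)$-separable} if for every $t\in[n]$
there is a function $g_t$ of rank at most $r$ at $t$ with $\|g-g_t\|\le\delta$.
\end{definition}

The approximator may depend on the cut. A width-$w$ branching program that reads
$x_1,\dots,x_n$ in order is $(w,0)$-separable. If at each cut a $\pm1$-valued function
has a deterministic $c$-bit protocol with error $\delta^2/4$ under $\cD$, then it is
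$(2^c,\delta)$-separable.

\begin{lemma}[Trees are separable]\label{lem:structure}
Let $\bT$ be an $(s,d)$-tree. If $d=0$, then $\mu_\bT$ has rank at most $s$ at every cut.
For any $d$, any product distribution and any $\delta\in(0,1)$, the function $\mu_\bT$ is
$(r,\delta)$-separable with $r=\poly(s,2^d,1/\delta)$.
\end{lemma}

\begin{proof}
For a leaf $\ell$, let $C_\ell$ be the set of inputs consistent with the axis and
halfspace nodes on its path. Let $c_\ell\in[-1,1]$ be its label times the probability of
the coin outcomes on that path. Then
\[
\mu_\bT=\sum_\ell c_\ell\,\mathbf 1_{C_\ell}.
\]
Fix a cut $t$. The axis nodes on a path define a \emph{rectangle} $P\times U$, whose
indicator has rank at most one. This proves the first claim.

Now fix $\ell$. Each halfspace node on its path is a comparison $a(p)\ge b(u)$, where
$a(p)=\sum_{i\le t}w_i(x_i)$ and $b(u)=\theta-\sum_{i>t}w_i(x_i)$. Starting from the
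whole space, we refine a partition into rectangles for
$R=3\lceil d+2\log(s/\delta)\rceil$ rounds. In each round, consider every rectangle
$P\times U$ of positive measure on which some comparison is not constant, and take the
first such comparison. Let $\nu$ be a median of $a(p)$ conditioned on $p\in P$. Split the
rectangle into at most nine, according to whether each of $a(p)$ and $b(u)$ is below,
equal to, or above $\nu$.

The comparison is constant on each new rectangle, except possibly those where both
numbers are below $\nu$ or both are above it. Conditioned on $P\times U$, the prefix and
suffix are independent. The two exceptions therefore have conditional probability at most
\[
\tfrac12\Pr[b(u)<\nu\mid u\in U]+\tfrac12\Pr[b(u)>\nu\mid u\in U]\le\tfrac12 .
\]

For a random $x$, call a round successful if it makes the chosen comparison constant on
the rectangle of $x$, or if all comparisons were already constant there. Each round
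succeeds with probability at least $1/2$ given the past. So the number $X$ of successes
satisfies $\E[2^{-X}]\le(3/4)^R\le2^{-R/3}$, and
\[
\Pr[X<d]\le2^{d-R/3}\le(\delta/s)^2 .
\]

Let $C'_\ell$ be the part of $C_\ell$ lying in final rectangles on which all comparisons
are constant. It is a disjoint union of at most $9^R$ rectangles, and
$\|\mathbf 1_{C_\ell}-\mathbf 1_{C'_\ell}\|\le\delta/s$. Thus
$\sum_\ell c_\ell\mathbf 1_{C'_\ell}$ has rank at most $s\,9^R$ at $t$ and is within
$\delta$ of $\mu_\bT$.
\end{proof}

\section{A spectral algorithm for detecting correlation with low rank}

In this section $\cD=\cD_1\times\dots\times\cD_n$ is known. Let $y:\Sigma^n\to[-1,1]$ be
arbitrary. An \emph{oracle for $y$} answers each query $x$ with an independent random
number in $[-1,1]$ whose mean is $y(x)$. The procedure \textsc{Sweep} in
Figure~\ref{fig:sweep} either finds a function correlated with $y$, or certifies that no
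separable function is.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.94\linewidth}
$\textsc{Sweep}(y,\tau,\beta)$:

\smallskip
\textbf{Input:} An oracle for $y$, a threshold $\tau\in(0,1)$, and a failure probability
$\beta$.

\textbf{Output:} A function $\phi:\Sigma^n\to\R$, or \textsc{Pass}.
\begin{enumerate}
\item Let $V_0=\R$, the space of functions of the empty prefix. Let
$N=\lceil nq^2/(\beta\tau^8)\rceil$.
\item For $t=1,\dots,n$:
\begin{itemize}
\item[$\circ$] Let $W_t=V_{t-1}\otimes L^2(\cD_t)$. Form an orthonormal basis
$\psi_1,\dots,\psi_K$ by multiplying the basis functions of $V_{t-1}$ by the functions
$\mathbf 1[x_t=b]/\sqrt{\cD_t(b)}$ with $\cD_t(b)>0$.
\item[$\circ$] Using $N$ independent draws of $p,p'\sim\cD_{\le t}$ and $u\sim\cD_{>t}$,
and two queries for each draw, estimate the matrix
\[
\Gamma_t[i,j]=\E_{p,p',u}\big[\psi_i(p)\,\psi_j(p')\,y(pu)\,y(p'u)\big].
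\]
Let $\widehat\Gamma_t$ be the symmetric part of the empirical average.
\item[$\circ$] Take an orthonormal eigenbasis of $\widehat\Gamma_t$. Let $V_t$ have as
its basis the functions $\sum_iv_i\psi_i$, for the eigenvectors $v$ with eigenvalue at
least $2\tau^2$. Abort if $\dim V_t>1/\tau^2$.
\end{itemize}
\item If $V_n=\{0\}$, return \textsc{Pass}. Otherwise return a basis function of $V_n$.
\end{enumerate}
\end{minipage}}
\caption{A left-to-right search that maintains a small space of prefix functions.}
\label{fig:sweep}
\end{figure}

\begin{lemma}[Correctness of \textsc{Sweep}]\label{lem:correct}
With probability at least $1-\beta$, \textsc{Sweep} does not abort, and the following
hold.
\begin{enumerate}
\item If it returns $\phi$, then $\|\phi\|=1$ and $|\ip y\phi|\ge\tau$.
\item If it returns \textsc{Pass}, then
$|\ip yg|\le2n\tau\sqrt r+\delta\sqrt n$ for all $r,\delta$ and every
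$(r,\delta)$-separable $g$ with $\|g\|\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on the history before step $t$. For $v\in\R^K$, the function
$\alpha=\sum_iv_i\psi_i$ has norm $\|v\|_2$, and
\begin{equation}\label{eq:gram}
v^\top\Gamma_tv=\E_u\Big[\big(\E_p[\alpha(p)\,y(pu)]\big)^2\Big].
\end{equation}
So $\Gamma_t$ is positive semidefinite. Bessel's inequality, applied for each $u$, shows
that its trace is at most $\|y\|^2\le1$.

The $\psi_i$ need not be bounded. However, $p$ and $p'$ are independent, so one sample
for $\Gamma_t[i,j]$ has second moment at most $\E[\psi_i^2]\E[\psi_j^2]=1$. Since
$K\le q/\tau^2$, we get
$\E\|\widehat\Gamma_t-\Gamma_t\|_F^2\le K^2/N\le\beta\tau^4/n$. By Markov's inequality
and a union bound, with probability at least $1-\beta$ we have
$\|\widehat\Gamma_t-\Gamma_t\|_\op\le\tau^2$ at every step that is reached. Assume this
from now on.

Let $V_t'$ be the orthogonal complement of $V_t$ in $W_t$. Then
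\begin{equation}\label{eq:split}
v^\top\Gamma_tv\ge\tau^2\|\alpha\|^2\ \text{ if }\alpha\in V_t,
\qquad
v^\top\Gamma_tv\le3\tau^2\|\alpha\|^2\ \text{ if }\alpha\in V_t'.
\end{equation}
The first bound and the trace bound give $\dim V_t\le1/\tau^2$, so there is no abort. At
$t=n$ the suffix is empty, and \eqref{eq:gram} equals $\ip y\alpha^2$. This proves
item~1.

For item~2, let $y_t$ be the orthogonal projection of $y$ onto
$V_t\otimes L^2(\cD_{>t})$. These spaces decrease with $t$, and we have $y_0=y$ and
$y_n=0$. The differences $e_t=y_{t-1}-y_t$ are therefore pairwise orthogonal and sum to
$y$. In particular, $\sum_t\|e_t\|\le\sqrt n$. Because $\cD$ is a product distribution,
\[
V_{t-1}\otimes L^2(\cD_{>t-1})=W_t\otimes L^2(\cD_{>t}),
\]
so $e_t$ is the projection of $y$ onto $V_t'\otimes L^2(\cD_{>t})$.

Take unit-norm functions $\alpha(p)$ and $\omega(u)$ at the cut $t$, and let $\alpha'$ be
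the projection of $\alpha$ onto $V_t'$. By Cauchy--Schwarz in $u$, together
with~\eqref{eq:gram} and~\eqref{eq:split},
\begin{equation}\label{eq:rankone}
|\ip{e_t}{\alpha\otimes\omega}|=|\ip y{\alpha'\otimes\omega}|\le\sqrt3\,\tau .
\end{equation}

Let $g_t$ be a best rank-$r$ approximation to $g$ in $L^2(\cD)$ at this cut, so that
$\|g-g_t\|\le\delta$. By the singular value decomposition,
$g_t=\sum_{i\le r}\sigma_i\,\alpha_i\otimes\omega_i$ with unit-norm factors and
$\sum_i\sigma_i^2\le\|g\|^2\le1$. Hence $\sum_i\sigma_i\le\sqrt r$, and
\eqref{eq:rankone} gives $|\ip{e_t}{g_t}|\le\tau\sqrt{3r}$. Summing over the cuts,
\[
|\ip yg|\le\sum_{t=1}^n\Big(|\ip{e_t}{g_t}|+\|e_t\|\,\|g-g_t\|\Big)
\le n\tau\sqrt{3r}+\delta\sqrt n.\qedhere
\]
\end{proof}

\begin{lemma}[Efficiency of \textsc{Sweep}]\label{lem:efficient}
\textsc{Sweep} runs in time $\poly(n,q,1/\tau,1/\beta)$, and its output can be evaluated
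in this time without queries.
\end{lemma}

\begin{proof}
Let $\Phi_t(p)$ be the vector of values of the basis of $V_t$ at $p$. By construction,
$\Phi_t(pb)=A_t^b\,\Phi_{t-1}(p)$ for matrices $A_t^b$ that are read off from the
eigenvectors. We take $A_t^b=0$ if $\cD_t(b)=0$. Each matrix has at most $1/\tau^2$ rows
and columns. We store these $nq$ matrices, and evaluate any basis function with at most
$n$ matrix--vector products. The remaining work is $2nN$ queries, the empirical averages,
and $n$ eigendecompositions in dimension at most $q/\tau^2$.
\end{proof}

\section{Learning under product distributions: proofs of
Theorems~\ref{thm:agnostic} and~\ref{thm:stochastic}}

Both theorems follow from the next statement. It replaces an arbitrary oracle by an
explicit bounded function that has nearly the same correlation with every separable
function.

\begin{proposition}[Efficient regularity]\label{prop:regularity}
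Let $\cD$ be a known product distribution, let $r\ge1$, and let $\eps\in(0,1)$. Given an
oracle for $y:\Sigma^n\to[-1,1]$, one can construct $h:\Sigma^n\to[-1,1]$ in time
$\poly(n,q,r,1/\eps)$ such that, with probability at least $0.99$,
\begin{enumerate}
\item $|\ip{y-h}g|\le\eps$ for every $(r,\eps/(4\sqrt n))$-separable $g$ with
$\|g\|\le1$, and
\item $|\ip{y-h}{\sign(h)}|\le\eps$.
\end{enumerate}
The function $h$ can be evaluated in the same time without queries.
\end{proposition}

\begin{proof}
Let $\tau=\eps/(8n\sqrt r)$ and $\beta=\tau^2/300$. For any $\phi$ with $\|\phi\|=1$,
Chebyshev's inequality lets us estimate $\ip{y-h}\phi$ to within $\tau$, with failure
probability $\beta$, from $O(1/(\beta\tau^2))$ queries. Start with $h=0$, and repeat the
following at most $1/\tau^2$ times.
\begin{enumerate}
\item[(a)] Let $\phi=\sign(h)$ and estimate $\ip{y-h}\phi$. If the estimate has magnitude
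at least $3\tau$, go to (c).
\item[(b)] Run $\textsc{Sweep}((y-h)/2,\tau,\beta)$. If it passes, output $h$. Otherwise
let $\phi$ be its output, and estimate $\ip{y-h}\phi$.
\item[(c)] Negate $\phi$ if the latest estimate is negative. Replace $h$ by
$\trunc(h+\tau\phi)$.
\end{enumerate}
With probability at least $0.99$, all estimates and all calls to \textsc{Sweep} succeed.
Then each update has $\|\phi\|=1$ and $\ip{y-h}\phi\ge2\tau$. Truncation cannot increase
the distance to $y$, so
\[
\|y-\trunc(h+\tau\phi)\|^2\le\|y-h-\tau\phi\|^2\le\|y-h\|^2-3\tau^2 .
\]
There are thus at most $1/(3\tau^2)$ updates, after which the loop ends in (b). At that
point, the test in (a) shows that $|\ip{y-h}{\sign(h)}|\le4\tau\le\eps$. For $g$ as in
item~1, Lemma~\ref{lem:correct} gives
$|\ip{y-h}g|\le2(2n\tau\sqrt r+\eps/4)=\eps$.

To evaluate $h$ at a point, replay the updates in order. The time bounds follow from
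Lemma~\ref{lem:efficient}.
\end{proof}

In both theorems we may assume that $\cD$ is known. From $\poly(n,q,1/\eps)$ samples, the
product of the empirical marginals is $\eps$-close to $\cD$ in total variation with
probability $0.99$. Passing to it changes each error probability, and the corruption
rate, by at most $\eps$.

By Lemma~\ref{lem:structure}, we can then choose $r=\poly(n,s,2^d,1/\eps)$ so that
$\mu_\bT$ is $(r,\eps/(4\sqrt n))$-separable for every $(s,d)$-tree $\bT$. It suffices to
prove the theorems with $O(\eps)$ in place of $\eps$.

\subsection{Proof of Theorem~\ref{thm:agnostic}}

Apply Proposition~\ref{prop:regularity} to $y=\mu_\by$, and output $\sign(h)$. For every
$(r,\eps/(4\sqrt n))$-separable $g$ with values in $[-1,1]$,
\[
\ip y{\sign(h)}\ \ge\ \E|h|-\eps\ \ge\ \ip hg-\eps\ \ge\ \ip yg-2\eps .
\]
Taking $g=\mu_\bT$ gives $\error_\by(\sign(h))\le\error_\by(\bT)+\eps$. The same
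inequality proves our claims about branching programs and functions of low communication
complexity.

For the Gaussian case, divide $\R$ into $q=\lceil sn/\eps\rceil$ intervals of equal
Gaussian measure. Let $B:\R^n\to[q]^n$ record the interval of each coordinate. Define a
stochastic function $\bar\by$ on $[q]^n$ as follows: on input $a$, draw a Gaussian $x$
conditioned on $B(x)=a$, and return $\by(x)$. We learn a hypothesis $\bar h$ for
$\bar\by$ under the uniform distribution, and output $\bar h\circ B$. Every stochastic
function $\mathbf f$ on $[q]^n$ satisfies
$\error_{\bar\by}(\mathbf f)=\error_\by(\mathbf f\circ B)$. So it is enough to show that
each $(s,d)$-tree $\bT$ on $\R^n$ is $\eps$-close to $\bT'\circ B$ for some $(s,d)$-tree
$\bT'$ on $[q]^n$.

For each $i\in[n]$ and $a\in[q]$, independently draw $\zeta_i(a)$ from the Gaussian
conditioned on interval $a$. Let $\zeta$ apply these maps coordinatewise. Then
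$\bT'=\bT\circ\zeta$ is an $(s,d)$-tree. Pass from $x$ to $\zeta(B(x))$ one coordinate at
a time. A step changes the outcome of a given node only if that coordinate lies in the
interval containing a threshold determined by the other coordinates. This has probability
at most $1/q$. So, with the same coins, $\bT(x)\ne\bT'(B(x))$ with probability at most
$sn/q\le\eps$. Some fixed $\zeta$ achieves this bound.\qed

\subsection{Proof of Theorem~\ref{thm:stochastic}}

Write $\mu=\mu_\bT$. Let $\widehat\mu(x)$ be the average of $\lceil1/\eps^2\rceil$
independent answers of the corrupted oracle at $x$. Then
$\E|\widehat\mu-\mu|\le2\eta+\eps$. Returning $\sign(\widehat\mu(x))$ gives an oracle for
a function $y:\Sigma^n\to[-1,1]$. By Fact~\ref{fact:sign},
\[
\ip y\mu\ge\E|\mu|-2(2\eta+\eps).
\]
Apply Proposition~\ref{prop:regularity} to $y$, and output the stochastic function $\bh$
whose mean function is $h$. Since $\mu$ is separable, $\ip h\mu\ge\ip y\mu-\eps$.
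Therefore
\[
\error_\bT(\bh)=\tfrac12\big(1-\ip h\mu\big)
\le\tfrac12\big(1-\E|\mu|\big)+2\eta+\tfrac32\eps
=\opt+2\eta+\tfrac32\eps ,
\]
as required.\qed

\begin{remark}[The constant $2$]\label{rem:optimal}
Consider the uniform distribution on $\zo^n$. Let $\kappa=2^{-j}$, $\theta=\sqrt\kappa$
and $\eta=\kappa(1+\theta)/2$, with $j$ large. Suppose that the oracle has constant mean
$\theta$.

The target may be the oracle itself. To have excess error at most $2\eta$ against this
target, a hypothesis with mean function $h$ needs
$\E[h]\ge1-4\eta/\theta=1-o(1)$. But for each subcube $C$ that fixes the first $j$ bits,
the target may also be the tree that outputs $-1$ on $C$ and has mean $\theta$ elsewhere.
The excess error is then at least $\kappa(1+\E[h\mid C])/2$. This is $(2-o(1))\eta$ for
all but an $o(1)$ fraction of the subcubes.

For deterministic targets, Blanc~\cite{Bla26} showed that stochastic hypotheses can
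achieve error $\eta+\eps$, by way of a condition like item~1 of
Proposition~\ref{prop:regularity}. Applying that proposition directly to the corrupted
oracle attains this error efficiently.
\end{remark}

\section{Learning under every distribution}\label{sec:free}

Let $\cD$ now be any distribution on $\zo^n$, and let $F:\zo^n\to[-1,1]$ have rank at
most $r$ at every cut. With $r=s$, this covers the mean functions of $(s,0)$-trees, by
Lemma~\ref{lem:structure}. It also covers $s$-state probabilistic automata, by
conditioning on the state at the cut.

Queries are answered from a table $Y:\zo^n\to\{\pm1\}$. The table is drawn after $F$ and
$\cD$ are fixed, independently of the learner's samples and coins, in one of two ways.
\begin{itemize}
\item[(P)] The entries $Y(x)$ are independent with means $F(x)$. In this case we set
$\gamma=1$.
\item[(A)] $F$ is $\pm1$-valued. Independent signs $\xi(x)$ with mean $\gamma>0$ are
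drawn, and $Y(x)=F(x)$ whenever $\xi(x)=1$. The other entries may depend arbitrarily on
$\xi$.
\end{itemize}
If $\cD$ is a point mass, the table need not determine $F$ at that point. We therefore
allow a short list of exceptions.

\begin{proposition}\label{prop:free}
In both models, there is a $\poly(n,r,1/\gamma,1/\eps)$-time algorithm that uses
unlabeled samples from $\cD$ and queries to $Y$, and outputs a list $A\subseteq\zo^n$ and
a function $h:\zo^n\to[-1,1]$ with
\[
\E\big[\mathbf 1[x\notin A]\cdot|h(x)-F(x)|\big]\le\eps .
\]
The expectation is over $Y$, the run of the algorithm, and $x\sim\cD$. The function $h$
can be evaluated in the same time without queries.
\end{proposition}

\subsection{Predicting from crossovers}

Draw $z^1,\dots,z^m,w^1,\dots,w^m$ independently from a distribution $\cD'$. The
\emph{crossovers} are the $2nm^2$ points $z^i_{<t}\,b\,w^j_{>t}$, for $t\in[n]$,
$b\in\zo$ and $i,j\in[m]$. Define $m\times m$ matrices
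\[
H_t^b[i,j]=F(z^i_{<t}\,b\,w^j_{>t}),\qquad H_t[i,j]=F(z^i_{\le t}\,w^j_{>t}).
\]
All of these entries are values of $F$ at crossovers.

\begin{lemma}[Crossovers suffice]\label{lem:cross}
Given estimates of $F$ at the crossovers, one can define a function $h$, computable in
polynomial time, with the following property. There is a set $X_{\mathrm{bad}}$,
depending only on $F$ and the samples, with $\E[\cD'(X_{\mathrm{bad}})]\le2nr/m$. If all
estimates are accurate to within $\tau$, then $|h(x)-F(x)|\le5nr^2\tau$ for every
$x\notin X_{\mathrm{bad}}$.
\end{lemma}

\begin{proof}
Let $\widetilde H_t^b$ and $\widetilde H_t$ be the estimated matrices, and let
$c_0=(1,0,\dots,0)$. On input $x$, use linear programming to find row vectors
$c_1,\dots,c_n\in\R^m$ such that
\begin{equation}\label{eq:lp}
\|c_t\|_1\le r,\qquad
\big\|c_{t-1}\widetilde H_t^{x_t}-c_t\widetilde H_t\big\|_\infty\le2r\tau
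\qquad(t\in[n]).
\end{equation}
Set $h(x)=\trunc\big(\sum_ic_n(i)\widetilde H_n[i,1]\big)$, or $h(x)=0$ if there is no
solution.

Let $X_{\mathrm{bad}}$ be the set of $x$ for which the following fails: for each
$t\in[n]$ there are vectors $a_t,b_t$ of $\ell_1$-norm at most $r$ with
\[
F(x_{\le t}\,u)=\sum_ia_t(i)F(z^i_{\le t}\,u)\ \text{ for all }u,\qquad
F(p\,x_{>t})=\sum_jb_t(j)F(p\,w^j_{>t})\ \text{ for all }p .
\]
Among any $m+1$ vectors spanning dimension at most $r$, choose a basis of maximum volume.
By Cramer's rule, it expresses every other vector with coefficients in $[-1,1]$. For
$x\sim\cD'$, exchangeability therefore shows that each of the $2n$ conditions fails with
probability at most $r/(m+1)$.

Fix $x\notin X_{\mathrm{bad}}$, and put $a_0=c_0$. Both $a_{t-1}H_t^{x_t}$ and $a_tH_t$
have $j$th entry $F(x_{\le t}\,w^j_{>t})$. So $c_t=a_t$ solves~\eqref{eq:lp}.

Now take any solution, and let $v_t=\sum_ic_t(i)F(z^i_{\le t}\,x_{>t})$. Then $v_0=F(x)$,
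and $v_n$ is within $r\tau$ of the output before truncation. Moreover,
\[
|v_{t-1}-v_t|=\big|(c_{t-1}H_t^{x_t}-c_tH_t)\cdot b_t\big|\le4r\tau\cdot r .
\]
Summing over $t$ proves the lemma.
\end{proof}

If queries return independent answers, averaging them supplies the estimates and we are
done. The rest of the section deals with persistence.

\subsection{Removing persistent noise}

Call a distribution \emph{$\lambda$-light} if each outcome has probability at most
$\lambda$.

\begin{lemma}[Denoising]\label{lem:denoise}
Let $\cQ$ be a distribution on $\zo^n$, chosen independently of $Y$. Suppose that its
prefix and suffix marginals at a known cut are both $\lambda$-light. Given $x\sim\cQ$ and
$M-1$ further independent samples, one can compute in time $\poly(n,M)$ a number
$\widehat F$ with
\[
\E|\widehat F-F(x)|\le16\,r^{5/4}\gamma^{-1/2}M^{-1/8}+2\lambda M^2 .
\]
\end{lemma}

\begin{proof}
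Insert $x$ among the samples at a uniformly random position $k$, and write the resulting
list as $p_1u_1,\dots,p_Mu_M$. The index $k$ is independent of the list and of $Y$. Let
$H[i,j]=F(p_iu_j)$, and query all entries of $J[i,j]=Y(p_iu_j)$.

With probability at least $1-\lambda M^2$, the $p_i$ are distinct and the $u_j$ are
distinct. Our output lies in $[-1,1]$, so the other lists contribute at most
$2\lambda M^2$ to the error. Fix a list without repetitions.

If an $M\times M$ matrix $Z$ has independent mean-zero entries in $[-2,2]$, then
\begin{equation}\label{eq:noise}
\E\|Z\|_\op\le\big(\E\,\mathrm{tr}\big[(ZZ^\top)^2\big]\big)^{1/4}
\le(32M^3)^{1/4}\le3M^{3/4}.
\end{equation}
Indeed, $\E[Z_{ij}Z_{i'j}Z_{i'j'}Z_{ij'}]=0$ unless $i=i'$ or $j=j'$.

We first compute from $J$ a matrix $G$ with
\begin{equation}\label{eq:G}
\E\|G-H\|_\op\le4\,r^{1/4}\gamma^{-1/2}M^{7/8}.
\end{equation}
In model (P), take $G=J$ and apply~\eqref{eq:noise}.

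In model (A), let $G$ maximize $\sum_{i,j}J_{ij}G_{ij}$ over matrices with entries in
$[-1,1]$ and $\|G\|_*\le\sqrt r\,M$. The matrix $H$ is feasible. Put $\Delta=H-G$ and
$\xi_{ij}=\xi(p_iu_j)$. Then $\Delta_{ij}=H_{ij}|\Delta_{ij}|$ and
$J_{ij}H_{ij}\ge\xi_{ij}$. With $Z_{ij}=(\xi_{ij}-\gamma)H_{ij}$, optimality of $G$ gives
\[
0\ \ge\ \sum_{i,j}J_{ij}\Delta_{ij}\ \ge\ \sum_{i,j}\xi_{ij}|\Delta_{ij}|
\ =\ \gamma\sum_{i,j}|\Delta_{ij}|+\sum_{i,j}Z_{ij}\Delta_{ij}.
\]
The last sum has magnitude at most $\|Z\|_\op\|\Delta\|_*\le2\sqrt r\,M\|Z\|_\op$. Since
$|\Delta_{ij}|\le2$, it follows from~\eqref{eq:noise} that
\[
\E\|\Delta\|_F^2\le2\,\E\sum_{i,j}|\Delta_{ij}|\le12\sqrt r\,M^{7/4}/\gamma .
\]
This implies~\eqref{eq:G}.

Finally, let $\widehat H$ be a best rank-$r$ approximation to $G$ in operator norm, and
output $\trunc(\widehat H_{kk})$. The matrix $\widehat H-H$ has rank at most $2r$ and
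operator norm at most $2\|G-H\|_\op$. Therefore
\[
\sum_i|\widehat H_{ii}-H_{ii}|\le\|\widehat H-H\|_*\le4r\,\|G-H\|_\op .
\]
We have $H_{kk}=F(x)$, and $k$ is uniform and independent of $\widehat H$ and $H$.
Dividing by $M$ and applying~\eqref{eq:G} completes the proof.
\end{proof}

To apply this to crossovers, we divide the cube into classes on which three disjoint
intervals of coordinates are light.

\begin{lemma}[Splitting]\label{lem:splitting}
From $m_0=\lceil\lambda^{-1}\ln(n^2/(\lambda\eps))\rceil$ samples, one can construct a
partition of $\zo^n$ into a list $A$ of $O(n^2m_0^3)$ points and efficiently recognizable
classes $X_{t_1,t_2}$, for $1\le t_1<t_2<n$. With probability at least $1-\eps$, the
following holds for every class of mass $\pi>0$. Conditioned on the class, the marginals
of $\cD$ on each of $[1,t_1]$, $(t_1,t_2]$ and $(t_2,n]$ are $(\lambda/\pi)$-light.
\end{lemma}

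\begin{proof}
For an interval $I$, call an assignment to $I$ \emph{seen} if it equals $z_I$ for some
sample $z$. Empty assignments are seen. Over all intervals, at most $n^2/\lambda$
assignments have probability above $\lambda$. So with probability at least $1-\eps$, all
of them are seen.

Given $x$, let $t_1$ be least such that $x_{[1,t_1]}$ is unseen. Let $t_2>t_1$ be least
such that $x_{(t_1,t_2]}$ is unseen. If both exist and $x_{(t_2,n]}$ is also unseen, put
$x$ in $X_{t_1,t_2}$. Unseen assignments have probability at most $\lambda$, which gives
the claimed lightness.

Put every other $x$ in $A$. By minimality of $t_1$ and $t_2$, such a point consists of at
most three seen assignments separated by single bits. There are $O(n^2m_0^3)$ strings of
this form, and we can enumerate them.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:free}]
Set $m=\lceil nr/\eps\rceil$, $\tau=\eps/(nr^2)$ and $\rho=\eps\tau/(2nm^2)$. Choose $M$,
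and then $\lambda'$, so that the bound in Lemma~\ref{lem:denoise} for $\lambda'$-light
marginals is at most $\rho$. Apply Lemma~\ref{lem:splitting} with
$\lambda=\lambda'\eps/n^2$. All of these parameters and their inverses are polynomially
bounded.

The event that the splitting fails, and the classes of mass below $\eps/n^2$, contribute
$O(\eps)$ to the error. Consider any other class, and let $\cD'$ be $\cD$ conditioned on
it. Its three marginals are $\lambda'$-light. We sample from $\cD'$ by rejection, with a
polynomial time limit that is exceeded with probability at most $\eps$. The algorithm
attempts this for every class, and sets $h=0$ on a class if it runs out of time.

Apply Lemma~\ref{lem:cross} to $\cD'$. Each crossover with parameters $t,b$ is
distributed as $z_{<t}\,b\,w_{>t}$ for independent $z,w\sim\cD'$. Call this distribution
$\cQ_{t,b}$. We can sample from it, and it does not depend on $Y$.

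Two of the three intervals avoid $t$. Each of these two is copied entirely from $z$ or
entirely from $w$, so its marginal under $\cQ_{t,b}$ is still $\lambda'$-light. Cut at
the right end of the earlier one. The prefix and the suffix each contain a light
interval, so both are $\lambda'$-light.

Lemma~\ref{lem:denoise} thus estimates $F$ at each crossover with expected error at most
$\rho$. By Markov's inequality and a union bound, all $2nm^2$ estimates are
$\tau$-accurate with probability at least $1-\eps$. By Lemma~\ref{lem:cross}, the
expected error of the resulting predictor under $\cD'$ is $O(\eps)$. Let $h$ use the
predictor of the class containing $x$, and set $h=0$ on $A$. Averaging over the classes
and rescaling $\eps$ finishes the proof.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:free} and~\ref{thm:massart}}

Apply Proposition~\ref{prop:free} to the mean function $F$ of the target, with $r=s$ and
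accuracy $\eps/200$. By Markov's inequality, with probability at least $0.99$ its output
satisfies
\begin{equation}\label{eq:offA}
\E_{x\sim\cD}\big[\mathbf 1[x\notin A]\cdot|h(x)-F(x)|\big]\le\eps/2 .
\end{equation}

For Theorem~\ref{thm:free} we are in model (P). The points of $A$ with mass below
$\eps/(8|A|)$ have total mass at most $\eps/8$. Draw $\poly(|A|,1/\eps)$ labeled
examples. With probability at least $0.99$, they estimate $F$ to within $\eps/4$ at all
other points of $A$. Redefine $h$ at each point of $A$ that appears among the examples to
be its average label. Then $\E|h-F|\le\eps$, and by Fact~\ref{fact:sign} the hypothesis
$\sign(h)$ has error at most $\opt+\eps$.

For Theorem~\ref{thm:massart} we are in model (A). Query and store $Y$ on $A$. Output the
hypothesis that equals $Y$ on $A$ and $\sign(h)$ elsewhere. On $A$ it makes no errors
against $Y$. Elsewhere, $\sign(h(x))\ne T(x)$ implies $|h(x)-F(x)|\ge1$. So
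by~\eqref{eq:offA}, it disagrees with $T$ outside $A$ on mass at most $\eps/2$.\qed

\end{document}
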